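# Recovering All Projections of a Contaminated Log-Concave Law from Quasi-Polynomially Many Adaptive Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection outlyingness and halfspace depth involve all one-dimensional projections of a distribution, whereas an implementation inspects finitely many. We ask how many are needed when a procedure names directions in rounds and sees only the projected distribution functions, to finite precision. Let the data law lie within total variation distance $\varepsilon<1/2$ of a log-concave law on $\mathbb R^d$, or of a scale mixture such as a multivariate $t$. Fix $\varepsilon$, an accuracy $\delta$, and the mixing law. We show that $O(\log d\,\log\log d\,\log 2\kappa)$ rounds of $\exp\{(\log d)^{O(1)}\}$ directions determine *every* projection of the model to within $\varepsilon+\delta$, where $\kappa$ is the distortion of the initial standardization. This yields a projection outlyingness with dimension-free masking and swamping bounds at any fixed contamination level below one half. Conversely, even at the normal model, a fixed number $r$ of rounds with $s$ directions at precision $1/s$ requires $s\ge\exp(d^{\Omega(1/r^2)})$. Procedures that see only medians and MADs require $\exp(\Omega(d))$ directions, however they adapt. The results count projections, not arithmetic operations.

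*AMS Subject Classification:* Primary 62H99. Secondary 62G35.

*Key words and phrases:* Outlier detection; Projection pursuit; Cramér–Wold theorem; Adaptivity; Affine invariance; Robustness.

# 1 Introduction

Projection pursuit reduces multivariate outlier detection to univariate questions. Write $F_u$ for the law of $u'X$ when $X\sim F$ on $\mathbb R^d$. The projection outlyingness (Stahel, 1981; Donoho, 1982; Zuo, 2003) is
$$O_P(x,F)=\sup_{|u|=1}\frac{|u'x-\operatorname{med}F_u|}{\operatorname{MAD}F_u}.$$
It is robust and affine invariant, and its contours follow the shape of $F$. Its drawback is the supremum.

Mazumder and Serfling (2011), building on Pan, Fung, and Fang (2000), standardize the data by a strong invariant coordinate system (SICS) and then retain the scaled deviations in finitely many fixed directions. Their standardization is itself a robust multivariate procedure. A basic question therefore remains. *Can a moderate number of projections, by themselves, deliver the robustness obtained from all of them?*

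We formalize this as follows. A *projection procedure* works in *rounds*. In each round it names finitely many unit vectors $u$, which may depend on earlier answers. For each it receives a distribution function within $\eta$ of that of $F_u$ in the supremum norm. The errors are otherwise arbitrary, and we call $\eta$ the *precision*. The procedure has no other access to $F$. Finite precision matters because a finite data set can be decoded from $d+1$ exact projections: the coordinates confine it to a grid, and a generic direction separates the grid points.

In Section 2 we state the main result. For log-concave models and their scale mixtures, quasi-polynomially many directions, chosen in nearly logarithmically many rounds, reproduce all projections up to the contamination level. Section 3 gives two lemmas, and Section 4 gives the central algorithm. Its main idea is to leave distant outliers in place and remove their effect on the moments by regression on univariate tail functions. Section 5 treats standardization and affine invariance and completes the proof. Section 6 shows that neither a bounded number of rounds nor the scaled deviations alone can suffice.

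Among related work, Nagy, Dyckerhoff, and Mozharovskyi (2020) obtain convergence rates for depths approximated with random directions. Briend, Lugosi, and Oliveira (2023) show that, at log-concave laws, the random Tukey depth needs exponentially many directions for points of intermediate depth. Data-driven directions are proposed by Peña and Prieto (2001) and compared by Dyckerhoff, Mozharovskyi, and Nagy (2021). Without contamination, finitely many projections determine an elliptical law (Fraiman, Moreno, and Ransford, 2023). Efficient robust estimators of mean and covariance are known (Diakonikolas et al., 2016; Lai, Rao, and Vempala, 2016; Kothari, Steinhardt, and Steurer, 2018; Storozhenko, 2026), but they operate on the multivariate observations and are not projection procedures. We know of no earlier subexponential bound for recovering all projections under contamination.

# 2 Recovery of All Projections

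We impose the following condition on the model $G$, for a given function $L:(0,1)\to[1,\infty)$.

**(A)** There are a vector $\mu$ and a positive definite $\Sigma$ such that $z=\Sigma^{-1/2}(x-\mu)$ has these properties for every $\gamma\in(0,1)$.

- (i) $G\{|u'z-t|\le 1/L(\gamma)\}\le\gamma$ for all unit $u$ and real $t$.
- (ii) Some measure $G^\gamma\le G$ of mass at least $1-\gamma$ satisfies $\int e^{|u'z|/L(\gamma)}\,dG^\gamma\le2$ for all unit $u$.

A univariate log-concave law with mean 0 and variance 1 has density at most 1 and uniformly exponential tails (Lovász and Vempala, 2007). Hence every nondegenerate log-concave law satisfies (A) with $L(\gamma)=C/\gamma$, for an absolute $C$.

Assumption (A) also covers $X=\mu+RV$, where $V$ is nondegenerate log-concave and $R>0$ is independent of $V$ with a continuous law. Take $\Sigma=EVV'$. Truncating $R$ gives (ii). Conditioning on $V$ gives (i), because $u'\Sigma^{-1/2}V$ is uniformly unlikely to be near zero. Here $L$ depends only on the law of $R$. Multivariate $t$, Cauchy, and Pareto laws are thus included.

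Put $\tilde x=(1,x')'$. For an affine function $\ell(x)=w'\tilde x=t+v'z$, define a norm and a matrix $M$ by
$$\|\ell\|^2=t^2+|v|^2=w'Mw .$$
A *start of distortion $\kappa$* is a matrix $H_0$ with $M\preceq H_0\preceq\kappa M$. Section 5.2 obtains one from the $d$ coordinate directions. Throughout, $d\ge3$.

**Theorem 1** *Fix $\varepsilon\in[0,1/2)$, $\delta\in(0,1)$, and $L$. There are a constant $C$, depending only on these, and a deterministic projection procedure with the following property, where $S=\exp\{C(\log d)^C\}$.*

*Let $G$ satisfy (A). Let $F$ be any law for which some measure $F_0$ of mass at least $1-\varepsilon$ satisfies $F_0\le F$ and $F_0\le G$. Given a start of unknown distortion $\kappa$ and answers of precision $1/S$, the procedure stops after at most*
$$C\log d\,\log\log d\,\log(2\kappa)$$
*rounds of at most $S$ directions each. It returns probability measures $\widehat F_u$ such that*
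$$\widehat F_u(I)\ \ge\ F_0\{x:u'x\in I\}-\delta\qquad\text{for every unit }u\text{ and every interval }I.\tag{1}$$

The hypothesis on $F$ says that it is within total variation distance $\varepsilon$ of $G$. If $F=(1-\varepsilon)G+\varepsilon Q$, then (1) reads $\widehat F_u(I)\ge(1-\varepsilon)G_u(I)-\delta$. Up to $\delta$, this is exactly what the contamination model guarantees about the true projection $F_u$. It now holds in all directions, including those never inspected.

Define
$$\widehat O(x)=\sup_{|u|=1}\frac{|u'x-\operatorname{med}\widehat F_u|}{\operatorname{MAD}\widehat F_u}.$$

**Corollary 2** *In the setting of Theorem 1, let $\varepsilon+2\delta<1/2$. The following hold for all $x$.*

*(a) With $C_1$ depending only on $\varepsilon,\delta,L$, we have $C_1^{-1}(1+|z|)\le1+\widehat O(x)\le C_1(1+|z|)$.*

*(b) If $G$ is log-concave and $\varepsilon+\delta$ is below an absolute constant, then, with $C_2$ absolute,*
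$$|\widehat O(x)-O_P(x,G)|\le C_2(\varepsilon+\delta)\{1+O_P(x,G)\}.$$

*(c) The quantity $\inf_u\widehat F_u[u'x,\infty)$ is within $\varepsilon+\delta$ of the halfspace depth of $x$ under $G$.*

Part (a) bounds masking and swamping independently of $d$. Part (b) shows that nonelliptical contours are retained.

# 3 Integration and Design

## 3.1 Integrals available from projections

For $h(y)=\int e^{i\xi'y}\,\nu(d\xi)$ on $\mathbb R^q$, put $\|h\|_*=\int(1+|\xi|)\,|\nu|(d\xi)$. This norm is submultiplicative and dominates $\sup|h|$ and $\sup|\nabla h|$. For $R\ge1$ let
$$W(y)=\exp\{-|y|^2/(2R^2)\}.$$
The next lemma adapts the sampling argument of Barron (1993) so that it holds uniformly on the whole space.

**Lemma 3** *Let $Y\in\mathbb R^q$ be a known affine function of $X$. Let $h$ be real with $\|h\|_*\le B$, where $B\ge1$, and let $0<\tau<1$. For every $F$, the integral $E_F\,h(Y)W(Y)$ can be found within $\tau$ from one round of $CqR^2(B/\tau)^4$ directions at precision $\tau^2/(CRB^2)$. Here $C$ is absolute.*

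PROOF OF LEMMA 3. Put $f=hW$. Since $W$ is a characteristic function, we may write $f(y)=b\,E\cos(V'y+\vartheta)$ for a random pair $(V,\vartheta)$ and some $b\le B$.

We have $|f|\le B$ and $|y'\nabla f(y)|\le2RB$. Hence $|f((1+t)y)-f(y)|\le4RB|t|$ for all real $t$. Let $a=\tau/(16RB)$ and average over $t\sim N(0,a^2)$. It follows that
$$f_a(y)=b\,E\big[\cos(V'y+\vartheta)\,e^{-a^2(V'y)^2/2}\big]$$
is uniformly within $\tau/4$ of $f$.

The functions $e^{-a^2t^2/2}\cos t$ and $e^{-a^2t^2/2}\sin t$ vanish at infinity and have total variation at most $5/a$. The expression in brackets is therefore a signed mixture, of total weight at most $10/a$, of the functions $1\{V'y>t\}\cos\vartheta$ and $1\{V'y>t\}\sin\vartheta$.

Replace the expectation by an average over $s$ independent copies of $(V,\vartheta)$. By the Vapnik–Chervonenkis bound for halfspaces (van der Vaart and Wellner, 1996), the expected supremum error is at most $CBa^{-1}\sqrt{q/s}$. For the stated $s$, some realization has error at most $\tau/4$. Fix it.

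Thus $f$ is uniformly within $\tau/2$ of a sum $\sum_{i\le s}f_i(v_i'y)$, where the total variations of the $f_i$ sum to at most $5B/a$. Each $f_i(v_i'Y)$ is a function of one projection of $X$. Answers of precision $\eta$ add an error of at most $5B\eta/a\le\tau/2$. $\square$

## 3.2 A contraction property of optimal designs

Let $\mathcal K$ be a compact convex set of positive definite $D\times D$ matrices, and let $0<\alpha\le1/2$. For $A\succ0$ define
$$\Phi(A)=\max_{K\in\mathcal K}\operatorname{tr}\big[(A^{1/2}KA^{1/2})^{1-\alpha}\big].$$
This is one of the design criteria of Kiefer (1974). Comparing power sums of the eigenvalues gives
$$\max_{\mathcal K}(\operatorname{tr}AK)^{1-\alpha}\le\Phi(A)\le D^\alpha\max_{\mathcal K}(\operatorname{tr}AK)^{1-\alpha}.\tag{2}$$
We use $\Phi$ to treat many directions at once, in the spirit of the entropy scores of Dong, Hopkins, and Li (2019).

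**Lemma 4** *Let $K_*$ attain $\Phi(A)$. If $0\prec\tilde A\preceq A$ and $\operatorname{tr}(\tilde AK_*)\le a$, where $a\ge1$, then*
$$\Phi(\tilde A)\le\Phi(A)^{1-\alpha}(aD^\alpha)^\alpha .$$

PROOF OF LEMMA 4. By a change of basis, assume $A=I$. Write $P=\tilde A\preceq I$ and $p=1-\alpha$. Optimality of $K_*$ gives
$$\operatorname{tr}(K_*^{-\alpha}K)\le\operatorname{tr}K_*^p=\Phi(A),\qquad K\in\mathcal K.$$
Hölder's inequality for Schatten norms then gives
$$\operatorname{tr}\big[(P^{1/2}KP^{1/2})^p\big]\le\|P^{1/2}K_*^{\alpha/2}\|_{2p/\alpha}^{2p}\,\|K_*^{-\alpha/2}K^{1/2}\|_2^{2p}\le\Big(\operatorname{tr}\big[(K_*^{\alpha/2}PK_*^{\alpha/2})^{p/\alpha}\big]\Big)^{\alpha}\Phi(A)^p .$$
For positive semidefinite $U,V$ and $r\ge1$, we have $\operatorname{tr}[(U^{1/2}VU^{1/2})^r]\le\operatorname{tr}(U^rV^r)$ (Araki, 1990). The last trace is therefore at most $\operatorname{tr}(K_*^pP^{p/\alpha})\le\operatorname{tr}(K_*^pP)$. In an eigenbasis of $K_*$, with eigenvalues $\lambda_i$,
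$$\operatorname{tr}(K_*^pP)=\sum_i\lambda_i^pP_{ii}\le\Big(\sum_i\lambda_iP_{ii}\Big)^p\Big(\sum_iP_{ii}\Big)^\alpha\le aD^\alpha.\qquad\square$$

# 4 Pursuit in a Given Coordinate System

In this section $q=d+1$, the vector $Y\in\mathbb R^q$ is a known affine function of $X$, and $F_Y$ is its law. We fix numbers $L\ge1$ and $\tau\in(0,1)$, and constants $C$ depend only on these. Call a measure $\nu\le F_Y$ *light* if
$$\int e^{|w'y|/L}\,d\nu\le6\qquad\text{for all unit }w.$$
Write $I^\tau$ for the closed $\tau$-neighborhood of an interval $I$.

**Proposition 5** *For an arbitrary law $F$, Algorithm A below uses at most $C\log d\log\log d$ rounds of $\exp\{C(\log d)^C\}$ directions, at the reciprocal precision. It returns probability measures $P_w$ on $\mathbb R$ such that*
$$P_w(I^\tau)\ge\nu\{w'y\in I\}-\tau$$
*for all unit $w$, all intervals $I$, and all light $\nu$.*

We first define the ingredients.

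POLYNOMIALS. Put $\gamma=\tau/17$, $t_*=L\log(6/\gamma)$, and $\zeta=\gamma^2e^{-t_*/L}/36$. Take a grid $-t_*=t_1<\dots<t_J=t_*$ of mesh at most $\tau$. Let $f_1,\dots,f_J$ be its piecewise linear partition of unity, extended by constants outside $[-t_*,t_*]$.

The polynomial multiples of $e^{-|t|/(4L)}$ are dense in $C_0(\mathbb R)$. Indeed, take a finite signed measure annihilating them and multiply it by this weight. The product has a Fourier transform that is analytic in a strip and has all derivatives zero at the origin, so it vanishes.

Approximating each $\sqrt{f_j}$ in this weighted sense gives polynomials $p_j$, of degree at most some $k=k(L,\tau)\ge1$, with
$$\sum_j|p_j(t)^2-f_j(t)|\le\zeta e^{|t|/(2L)},\qquad t\in\mathbb R.\tag{3}$$
Put $g=\zeta+\zeta^{-1}(\sum_jp_j^2-1)^2$. Then $g(t)\le2\zeta e^{|t|/L}$, and
$$\sum_jp_j^2\le1+g,\qquad\int g(w'y)\,d\nu\le12\zeta\quad\text{for light }\nu\text{ and unit }w.\tag{4}$$

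Let $m(y)=(1,y,y^{\otimes2},\dots,y^{\otimes k})\in\mathbb R^D$. If $p_j(t)=\sum_ia_{ji}t^i$, put $\theta_{j,w}=(a_{j0},a_{j1}w,\dots,a_{jk}w^{\otimes k})$. Then $p_j(w'y)=\theta_{j,w}'m(y)$. The number $c_0=\sum_j(1+|\theta_{j,w}|^2)$ is the same for all unit $w$.

PARAMETERS. Define $W$ with $R^2=12L^2q/\gamma$, and set
$$\lambda=\gamma/c_0,\qquad\Lambda=\lambda+\sup_yW(y)^2|m(y)|^2,\qquad\alpha=\gamma/\log D,$$
$$N=\big\lceil\alpha^{-1}\log\{1+\gamma^{-1}\log(1+c_0\Lambda)\}\big\rceil,\qquad T=L\log\{6N(D^2+1)/\gamma\}.$$
We have $D,\Lambda\le d^C$, $N\le C\log d\log\log d$, and $1\le T\le C\log d$.

DESIGNS. Let $\mathcal K$ consist of the matrices
$$K(\pi)=\int\sum_j\theta_{j,w}\theta_{j,w}'\,d\pi(w)+\frac{\gamma}{D\Lambda}I,$$
where $\pi$ is a probability measure on the unit sphere. By Carathéodory's theorem, each arises from a $\pi$ with at most $D^2+1$ atoms.

RESIDUAL FORMS. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals 1 on $[-1,1]$ and 0 outside $[-2,2]$. For a finite set $\Delta$ of unit vectors, let $\varphi_\Delta(y)$ be the vector of *tail functions*
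$$p_j(w'y)\{1-\chi(w'y/T)\},\qquad w\in\Delta,\ 1\le j\le J.$$
For a weight $\omega:\mathbb R^q\to[0,1]$, define the quadratic form
$$\Gamma_{\Delta,\omega}(\theta)=\lambda|\theta|^2+\min_c\Big\{\lambda|c|^2+\int(\theta'm-c'\varphi_\Delta)^2\,\omega W^2\,dF_Y\Big\}.\tag{5}$$
This is the penalized residual from regressing a polynomial on the tail functions. We identify forms with their matrices. Clearly $\lambda I\preceq\Gamma_{\Delta,\omega}\preceq\Lambda I$, and the form decreases when $\Delta$ grows or $\omega$ decreases.

## 4.1 Algorithm A

Start with $\Delta_0=\emptyset$ and $\omega_0=1$, and write $\Gamma_n=\Gamma_{\Delta_n,\omega_n}$. For $n=0,\dots,N$, proceed as follows.

1. In one round, use Lemma 3 to find $\widehat\Gamma_n$ with $e^{-\gamma/N}\Gamma_n\preceq\widehat\Gamma_n\preceq e^{\gamma/N}\Gamma_n$. Put $A_n=e^{-(2n+1)\gamma/N}\widehat\Gamma_n$. If $n=N$, go to Step 4.

2. Choose $\pi_n$, with at most $D^2+1$ atoms, such that $K(\pi_n)$ attains $\Phi(A_n)$. Put $\Delta_{n+1}=\Delta_n\cup\operatorname{supp}\pi_n$ and
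$$\psi_n(y)=\int g(w'y)\,\chi\big(w'y/(2T)\big)\,d\pi_n(w).$$

3. Let $h_*=1/\max\{1,\sup_{|t|\le4T}g(t)\}$. In one round, estimate within $\gamma$ the integrals
$$I_n(h)=\int\psi_ne^{-h\psi_n}\,\omega_nW^2\,dF_Y$$
for all multiples $h$ of $h_*$ in $[0,1+1/\gamma]$. Let $h_n$ be the first whose estimate is at most $2\gamma$. One exists because $I_n(h)\le1/h$. Put $\omega_{n+1}=\omega_ne^{-h_n\psi_n}$, and return to Step 1 with $n+1$.

4. Let $P_w$ be the probability measure with mass proportional to $A_N(\theta_{j,w})$ at $t_j$.

Step 3 is a soft version of the filter of Diakonikolas et al. (2016). Our bound on its cost in directions is exponential in a power of its range, so we apply it only up to the logarithmic threshold $4T$. The regression in (5) deals with everything farther out.

## 4.2 Properties of Algorithm A

PROOF OF PROPOSITION 5. We argue in four steps.

*Step 1: the total downweighting is bounded.* We have $I_n(h_n)\le3\gamma$. If $h_n>0$, then $I_n(h_n-h_*)>\gamma$. Since $h_*\psi_n\le1$ and $I_n$ is nonincreasing, $I_n\ge\gamma/3$ on $[0,h_n]$. Therefore
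$$\int(\omega_n-\omega_{n+1})W^2\,dF_Y=\int_0^{h_n}I_n(h)\,dh\ge\gamma h_n/3 .$$
Summing over $n$ gives
$$\sum_nh_n\le3/\gamma.\tag{6}$$

*Step 2: an upper bound in every direction.* By construction,
$$e^{-(2n+2)\gamma/N}\Gamma_n\preceq A_n\preceq e^{-2n\gamma/N}\Gamma_n.$$
Since $\Gamma_{n+1}\preceq\Gamma_n$, it follows that $A_{n+1}\preceq A_n\preceq\Gamma_n$. Also $A_N\succeq e^{-4\gamma}\Gamma_N$.

Let $w\in\operatorname{supp}\pi_n$. To bound $\Gamma_{n+1}(\theta_{j,w})$, take $c$ in (5) to be the coordinate vector indexed by $(w,j)$. The residual is then $p_j(w'y)\chi(w'y/T)$. By (4),
$$\sum_jp_j(t)^2\chi(t/T)^2\le1+g(t)\chi(t/(2T)).$$
Summing over $j$ and averaging over $\pi_n$, we obtain
$$\operatorname{tr}\{A_{n+1}K(\pi_n)\}\le\lambda c_0+1+I_n(h_n)+\gamma\le1+5\gamma .$$
Since $D^\alpha=e^\gamma$, Lemma 4 yields
$$\log\Phi(A_{n+1})\le(1-\alpha)\log\Phi(A_n)+6\alpha\gamma .$$
By (2), $\log\Phi(A_0)\le\gamma+\log(1+c_0\Lambda)$. The choice of $N$ thus gives $\log\Phi(A_N)\le7\gamma$. Apply (2) with $\pi$ a point mass. As $\alpha\le1/8$, we get
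$$\sum_jA_N(\theta_{j,w})\le e^{8\gamma}\qquad\text{for every unit }w.\tag{7}$$

*Step 3: a lower bound in every direction.* Let $\nu$ be light. Put
$$E=\{y:|w'y|\le T\text{ for all }w\in\Delta_N\},\qquad d\nu_1=1_E\,\omega_NW^2\,d\nu.$$
Each of the three factors removes mass at most $\gamma$. First, $\nu(E^c)\le6|\Delta_N|e^{-T/L}\le\gamma$. Second, $\int(1-W^2)\,d\nu\le R^{-2}\int|y|^2d\nu\le\gamma$. Third, by (4) and (6),
$$\int(1-\omega_N)\,d\nu\le\sum_nh_n\int\psi_n\,d\nu\le36\zeta/\gamma\le\gamma.$$

All the tail functions vanish on $E$, whatever the regression coefficients may be. Hence
$$A_N(\theta_{j,w})\ge e^{-4\gamma}\int p_j(w'y)^2\,d\nu_1\qquad\text{for every unit }w\text{ and every }j.\tag{8}$$
If $t\in I\cap[-t_*,t_*]$, then $\sum_{t_j\in I^\tau}f_j(t)=1$, and (3) gives $\sum_{t_j\in I^\tau}p_j(t)^2\ge1-\gamma$. Also $\nu\{|w'y|>t_*\}\le\gamma$. Combining (7) and (8),
$$P_w(I^\tau)\ge e^{-12\gamma}(1-\gamma)\big(\nu\{w'y\in I\}-4\gamma\big)\ge\nu\{w'y\in I\}-17\gamma .$$

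*Step 4: the cost.* The form in (5), before minimization, is $\lambda I$ plus a Gram matrix of order at most $d^C$. Entrywise accuracy $d^{-C}$ therefore determines it within factors $e^{\pm\gamma/N}$. Minimizing over $c$ preserves these factors. So each round requires at most $d^C$ integrals, each to accuracy $d^{-C}$.

Each integrand has the form $fW$, and we bound $\|f\|_*$. Differentiating the Gaussian Fourier density of $W$ shows, for a multi-index $a$, that
$$\|y^aW\|_*\le2R^{|a|}\sqrt{a!}.$$
For smooth compactly supported $\phi$ and unit $w$, the norm $\|\phi(w'y/T)\|_*$ is bounded uniformly in $T\ge1$. Applying this to the functions $t^i\chi(t)$ gives $\|\psi_n\|_*\le CT^{4k}$. By (6) and submultiplicativity, every weight $\omega_ne^{-h\psi_n}$ that occurs has norm at most $\exp(CT^{4k})$.

Thus $\|f\|_*\le d^C\exp(CT^{4k})$. Lemma 3 now gives the stated number of directions and precision. There are $2N+1$ rounds. $\square$

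# 5 Standardization and Affine Invariance

## 5.1 Proof of the main result

**Lemma 6** *Assume (A), and let $0<\beta<1/2$. There is $K\ge1$, depending only on $\beta$ and $L$, such that every affine $\ell\ne0$ satisfies*
$$G\{|\ell|>K\|\ell\|\}\le\beta,\qquad G\{|\ell|<\|\ell\|/K\}\le\beta.\tag{9}$$
*Suppose further that a probability measure $P$ satisfies $|P(I)-G_u(I)|<1/2-\beta$ for all intervals $I$. Then, with $\sigma_u=|\Sigma^{1/2}u|$,*
$$|\operatorname{med}P-u'\mu|\le K\sigma_u,\qquad\sigma_u/K\le\operatorname{MAD}P\le2K\sigma_u.\tag{10}$$

PROOF OF LEMMA 6. By (ii) and Markov's inequality, the first bound in (9) holds with some constant $K_1\ge1$. Put $K=4K_1L(\beta)$, and let $\ell=t+v'z$ have norm 1. If $|v|\le1/(4K_1)$, then $|t|\ge3/4$ and $G\{|v'z|>1/4\}\le\beta$. Otherwise (i) applies to $v/|v|$. In both cases the second bound follows.

The interval $u'\mu\pm K\sigma_u$ has $P$-measure greater than $1/2$. By (i), every interval of radius $\sigma_u/K$ has $P$-measure less than $1/2$. These two facts give (10). $\square$

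PROOF OF THEOREM 1. Suppose $H\succeq M$ is known, and put $Y=H^{-1/2}\tilde X$. For unit $w$, the function $\ell_w(x)=w'H^{-1/2}\tilde x$ has norm at most 1.

Since $F_0\le G$, the measure $F_0\wedge G^\tau$ falls short of $F_0$ by mass at most $\tau$. By (ii), its image under $x\mapsto H^{-1/2}\tilde x$ is light with constant $L(\tau)$. Algorithm A therefore gives
$$P_w(I^\tau)\ge F_0\{\ell_w\in I\}-2\tau.\tag{11}$$
We first use (11) to improve $H$ repeatedly, as in the recursive preconditioning of Kamath et al. (2019).

*Improving $H$.* Take $\beta=(1/2-\varepsilon)/10$, the corresponding $K$, and $\tau\le\beta$. Let $\sigma(w)$ be a median of $|t|$ under $P_w$. Apply (11) to $[-K\|\ell_w\|,K\|\ell_w\|]$ and to the two half-lines on which $|t|\ge\|\ell_w\|/K$. Since $1-\varepsilon-\beta-4\tau>1/2$, (9) gives
$$\|\ell_w\|/K-\tau\le\sigma(w)\le K\|\ell_w\|+\tau\qquad\text{for all unit }w.$$
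Choose any $M_1\succeq0$ such that these inequalities hold with $(w'M_1w)^{1/2}$ in place of $\|\ell_w\|$. One exists, namely $H^{-1/2}MH^{-1/2}$. Each of $\|\ell_w\|$ and $(w'M_1w)^{1/2}$ is then at most $K^2$ times the other, plus $2K\tau$. Hence
$$H^+=H^{1/2}(2K^4M_1+8K^2\tau^2I)H^{1/2}$$
satisfies
$$M\preceq H^+\preceq aM+bH,\qquad a=4K^8,\quad b=24K^6\tau^2.$$

Fix $\tau$ so that $b\le1/(4a)$, and iterate $H_{n+1}=H_n^+$. Then $M\preceq H_n\preceq(4a/3+4^{-n}\kappa)M$. Stop at the first $n$ with $H_n\preceq2aH_{n+1}$. This occurs after $O(\log2\kappa)$ iterations. At that point $H_n\preceq2a^2M+H_n/2$, so $H=H_n$ satisfies
$$M\preceq H\preceq4a^2M.$$

*The final pass.* Run Algorithm A with this $H$ and with $\tau=\min\{\delta/4,\,1/(2aL(\delta/4))\}$.

Given $u$, choose $t_u$ to minimize the $H$-norm of the coefficient vector of $u'x-t_u$, and call the minimum $s_u$. Then $s_u\le2a\sigma_u$. Moreover $(u'x-t_u)/s_u=\ell_w$ for a unit $w$, and $\ell_w=t+v'z$ with $|v|\ge1/(2a)$. By (i), $\ell_w$ falls in any given interval of length $\tau$ with $G$-probability at most $\delta/4$.

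Apply (11) to an interval $I$ shortened by $\tau$ at each end. This gives $P_w(I)\ge F_0\{\ell_w\in I\}-\delta$ for closed intervals, and hence for all intervals by monotone limits. Let $\widehat F_u$ be the image of $P_w$ under $t\mapsto t_u+s_ut$. Then (1) holds. The cost is that of $O(\log 2\kappa)$ runs of Algorithm A. $\square$

PROOF OF COROLLARY 2. Apply (1) to an interval and to the pieces of its complement. This shows that $|\widehat F_u(I)-G_u(I)|$ is at most $\varepsilon+\delta$ for half-lines, and at most $\varepsilon_1=\varepsilon+2\delta$ for all intervals. Part (c) follows. Part (a) follows from (10), because $\sup_u|u'(x-\mu)|/\sigma_u=|z|$.

For (b), scale $G_u$ to have variance 1. Its density at $t$ is at most 1, and at least $c\min\{G_u(-\infty,t],G_u[t,\infty)\}$ with $c>0$ absolute (Bobkov, 1999). Its median $m$ is therefore within $C\varepsilon_1$ of $\operatorname{med}\widehat F_u$.

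It follows that $h(r)=G_u[m-r,m+r]$ is within $C\varepsilon_1$ of $1/2$ at $r=\operatorname{MAD}\widehat F_u$. Since $h'\ge c(1-h)$, the two MADs differ by at most $C\varepsilon_1$. Finally $\operatorname{MAD}G_u\ge1/4$, and (b) follows on taking suprema over $u$. $\square$

## 5.2 Starting values and samples

A START FROM THE COORDINATES. Query the coordinate directions at precision $\beta=(1/2-\varepsilon)/10$. Center each coordinate at the reported median, and divide it by the reported MAD. By (10), the transformed parameters satisfy
$$|\mu|\le K^2\sqrt d,\qquad\operatorname{tr}\Sigma\le K^2d,\qquad\lambda_{\min}(\Sigma)\ge1/(4K^2\kappa_0),$$
where $\kappa_0$ is the condition number of the original $\Sigma$. In the new coordinates, $H_0=Cd\,I$ is therefore a start of distortion $O(d^2\kappa_0)$. No prior knowledge of $\mu$ or $\Sigma$ is needed.

SAMPLES. Let the data consist of $n$ independent observations from $G$, together with arbitrary added points that form a fraction $\varepsilon'\le\varepsilon$ of the total. Let $Q$ be the empirical law of the added points. Suppose $n\ge CS^2\{d+\log(1/p)\}$. By the Vapnik–Chervonenkis inequality, with probability at least $1-p$ all empirical projections are answers of precision $1/S$ for $F=(1-\varepsilon')G+\varepsilon'Q$. Theorem 1 and Corollary 2 then apply.

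AFFINE INVARIANCE. Here we borrow the device of Mazumder and Serfling (2011) and first pass to invariant coordinates; see also Serfling (2010). For example, use the affine frame formed by the first $d+1$ affinely independent observations. The transformed sample is unchanged by nonsingular affine maps of the data, so $\widehat O$ is exactly affine invariant. The frame need not be robust. Its conditioning affects only the factor $\log2\kappa$ in the cost, and not the accuracy.

# 6 Comparison with More Restricted Procedures

Algorithm A uses a growing number of rounds, and it extracts more from each projection than a median and a MAD. Both features are necessary.

## 6.1 Procedures with few rounds

In the next result the model is normal and its scatter is known. The task is only to rank the center as less outlying than a point at Mahalanobis distance $2K$ from it.

**Theorem 7** *Let $0<\varepsilon<1/2$ and $K\ge1$. Consider a possibly randomized projection procedure with $r$ rounds, $s\ge2$ directions in all, and precision $1/s$. Suppose its output $O$ satisfies $O(\mu)<O(-\mu)$ with probability at least $2/3$ whenever $F=(1-\varepsilon)N(\mu,I)+\varepsilon Q$ and $|\mu|=K$. Then, with $C$ absolute,*
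$$d\le\big(CKr\,\varepsilon^{-1}\log s\big)^{Cr^2}.$$

Fix $\varepsilon$ and $K$. For fixed $r$ the theorem forces $s\ge\exp(d^{\Omega(1/r^2)})$. For $s$ quasi-polynomial in $d$ it forces $r\ge c\sqrt{\log d/\log\log d}$.

The proof iterates a hidden direction construction, of the type used by Diakonikolas, Kane, and Stewart (2017), along the factors of a tensor product. Each round reveals only one factor.

PROOF OF THEOREM 7. Below, $\|\cdot\|$ is the total variation norm of a signed measure. Put
$$J=r+1,\quad m=\lfloor d^{1/J}\rfloor,\quad\vartheta=\varepsilon/J,\quad n=\lceil\log_2(100J^2s)\rceil,\quad U=576n/\vartheta^2,\quad V=(1+n^2)U.$$
Since $d<(m+1)^J$, it suffices to derive a contradiction from
$$m\ge32K^2nV(8nV)^J.\tag{12}$$

*Step 1: hiding one unit vector.* By the extremal property of Chebyshev polynomials, every polynomial $p$ of degree at most $n$ satisfies $|p(0)|\le\cosh(2)\max_{[U,V]}|p|$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[U,V]$ with $\|\lambda\|\le4$ and $\int p\,d\lambda=p(0)$ for all such $p$.

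For unit $a\in\mathbb R^m$, define measures on $\mathbb R^m$ by
$$\rho_1=\|\lambda\|^{-1}\!\int N(0,tI)\,|\lambda|(dt),\qquad\rho=\delta_0+\vartheta\rho_1,\qquad\sigma_a=\int\{N(a,tI)-N(0,tI)\}\,\lambda(dt).$$
Where $|a'y|\le(\sqrt{2n}+1)\sqrt t$, the density ratio of $N(a,tI)$ to $N(0,tI)$ is within $\vartheta/4$ of 1. The remaining set has probability at most $2e^{-n}$ under each law. Hence $\vartheta\rho_1-\sigma_a$, which has total mass $\vartheta$, has a negative part of mass at most $16e^{-n}$.

Let $\beta_a$ be its positive part, rescaled to mass $\vartheta$. Then $\delta_a+\beta_a-\rho$ is within $32e^{-n}$ of $\delta_a-\delta_0-\sigma_a$.

We claim that if $V|v|^2\le1/4$, then
$$\big\|(\delta_a+\beta_a-\rho)_v*N(0,1)\big\|\le48\cdot2^{-n},\tag{13}$$
where the subscript denotes the image under $y\mapsto v'y$. Indeed,
$$(\delta_a-\delta_0-\sigma_a)_v*N(0,1)=(\delta_{v'a}-\delta_0)*\Big\{N(0,1)-\int N(0,1+t|v|^2)\,\lambda(dt)\Big\}.$$
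The density of $N(0,1+\xi)$ extends to an $L^1$-valued analytic function on $|\xi|\le1/2$, with norm at most 2. On $|\xi|\le1/4$, its Taylor polynomial of degree $n$ has error at most $2\cdot2^{-n}$. The measure in braces thus has norm at most $8\cdot2^{-n}$, and (13) follows.

*Step 2: the tensor construction.* Regard $(\mathbb R^m)^{\otimes J}$ as a subspace of $\mathbb R^d$. Given measures $\nu_1,\dots,\nu_J$ on $\mathbb R^m$, take the image of their product under $(y_1,\dots,y_J)\mapsto Ky_1\otimes\dots\otimes y_J$. Convolve it with $N(0,I_d)$ and divide by $(1+\vartheta)^J$. Denote the result by $[\nu_1,\dots,\nu_J]$.

For unit vectors $a_1,\dots,a_J$, set
$$F^{(i)}=[\delta_{a_1},\dots,\delta_{a_i},\rho,\dots,\rho]+\sum_{j\le i}[\delta_{a_1},\dots,\delta_{a_{j-1}},\beta_{a_j},\rho,\dots,\rho].$$
This is a probability measure that depends only on $a_1,\dots,a_i$. Its increments are
$$F^{(j)}-F^{(j-1)}=[\delta_{a_1},\dots,\delta_{a_{j-1}},\ \delta_{a_j}+\beta_{a_j}-\rho,\ \rho,\dots,\rho].\tag{14}$$
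Put $F=F^{(J)}$ and $\mu=Ka_1\otimes\dots\otimes a_J$. Since $(1+\vartheta)^{-J}\ge1-\varepsilon$, we have $F\ge(1-\varepsilon)N(\mu,I)$.

*Step 3: most directions miss the later factors.* Let $\xi$ be standard normal in $\mathbb R^m$, or uniform on the sphere of radius $\sqrt m$. For a nonzero matrix $B$, Jensen's inequality gives $E\exp\{|B\xi|^2/(4\|B\|_{\mathrm F}^2)\}\le\sqrt2$. Hence
$$P\{|B\xi|^2>8n\|B\|_{\mathrm F}^2\}\le e^{-n}.\tag{15}$$

Call a unit vector $u$ *blind at level $i$* if its tensor component, contracted with $a_1,\dots,a_i$, has squared norm at most $8n/m$. Suppose this holds, and let $j>i$.

In (14), condition on the factors $y_{j+1},\dots,y_J$, drawn from $\rho/(1+\vartheta)$. The projection of the tensor term on $u$ is then $v'y_j$ for some $v\in\mathbb R^m$. By repeated use of (15), $|v|^2\le K^2(8n/m)(8nV)^J$ except with probability $Je^{-n}$. By (12), we may then apply (13). So the projection of (14) on $u$ has norm at most $48\cdot2^{-n}+2Je^{-n}$. Summing over $j$ gives
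$$\|F_u-F^{(i)}_u\|\le50J^22^{-n}\le1/s.\tag{16}$$

*Step 4: conclusion.* Draw $a_1,\dots,a_J$ independently and uniformly. Run the procedure, answering round $i$ with the projections of $F^{(i)}$. The directions of round $i$ then depend only on $a_1,\dots,a_{i-1}$ and on the internal randomness. By (15), with probability at least $1-se^{-n}\ge0.99$, every direction is blind at the level of its round.

On that event the run coincides with a run in which blind directions receive $F^{(i)}_u$ and all others receive $F_u$. By (16), the latter is a legitimate run on $F$.

The output of the first run is independent of $a_J$, and changing the sign of $a_J$ changes the sign of $\mu$. The average probability that $O(\mu)<O(-\mu)$ in the legitimate run is therefore at most $0.51$. This contradicts the hypothesis. $\square$

## 6.2 Procedures using only scaled deviations

**Theorem 8** *Let $0<\varepsilon<1/2$ and $K\ge1$. Consider a possibly randomized procedure that chooses at most $s$ directions, one at a time, and is told only the exact median and MAD of each projection. Suppose that for every $F=(1-\varepsilon)N(0,\Sigma)+\varepsilon Q$ with $\Sigma\succ0$, its output satisfies*
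$$K^{-1}\le\frac{1+O(x)}{1+|\Sigma^{-1/2}x|}\le K\qquad\text{for all }x$$
*with probability at least $3/4$. Then $s\ge e^{\varepsilon d/2}/4$.*

PROOF OF THEOREM 8. Let $Z\sim N(0,1)$. Every projection of $F^*=(1-\varepsilon)N(0,I)+\varepsilon\delta_0$ has median 0 and MAD $b$, where $(1-\varepsilon)P(|Z|\le b)+\varepsilon=1/2$.

Put $\sigma=1/(2K^2)$ and $\Sigma_w=I-(1-\sigma^2)ww'$ for unit $w$. For $0\le t\le\sqrt\varepsilon$ define
$$h(t)=(1-\varepsilon)\,P\big\{b<|Z|\le b\,(1-(1-\sigma^2)t^2)^{-1/2}\big\}.$$
This function is continuous and increasing. With $\phi$ the normal density, $h(t)\le2b\phi(b)t^2\le\varepsilon$. So there is a random variable $\xi\in(0,\sqrt\varepsilon\,]\cup\{\infty\}$ with $P(\xi\le t)=h(t)/\varepsilon$ on this range.

Let $Q_w$ be the law of $\pm(b/\xi)w$, with an independent fair sign. Put $F^w=(1-\varepsilon)N(0,\Sigma_w)+\varepsilon Q_w$. If $t=|u'w|\le\sqrt\varepsilon$, then
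$$F^w\{|u'x|\le b\}=\{(1-\varepsilon)P(|Z|\le b)+h(t)\}+\{\varepsilon-h(t)\}=1/2.$$
The projection is symmetric and has a strictly increasing distribution function. Its median is therefore 0 and its MAD is $b$.

For uniform $w$ and fixed $u$, we have $P(|u'w|>\sqrt\varepsilon)\le2e^{-\varepsilon d/2}$. With the same internal randomness, the runs on $F^*$ and $F^w$ thus coincide with probability at least $1-2se^{-\varepsilon d/2}$. No output succeeds for both laws, as is seen by taking $x$ to be a large multiple of $w$. Hence $3/2\le1+2se^{-\varepsilon d/2}$. $\square$

# 7 Conclusions

1. Under (A), and for any fixed contamination level below one half, quasi-polynomially many projections recover all projections of the model up to the contamination level plus any fixed $\delta$. Poor initial conditioning costs only a logarithmic factor.

2. From a well-conditioned start, the number of rounds needed with a quasi-polynomial budget lies between orders $\sqrt{\log d/\log\log d}$ and $\log d\log\log d$. The exact order is open.

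3. Fixed directions cannot give these guarantees with such a budget, and neither can an optimizer that sees only scaled deviations. The lower bounds do not apply to steps that use the multivariate observations jointly, such as a robust SICS transformation.

4. The exponent in Theorem 1 depends on $\varepsilon$, $\delta$, and $L$, and we do not know whether polynomially many directions suffice for its conclusion. The procedure also solves global optimization problems over the sphere, and we claim no bound on its running time.

# References

Araki, H. (1990). On an inequality of Lieb and Thirring. *Letters in Mathematical Physics* **19** 167–170.

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory* **39** 930–945.

Bobkov, S. G. (1999). Isoperimetric and analytic inequalities for log-concave probability measures. *Annals of Probability* **27** 1903–1921.

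Briend, S., Lugosi, G., and Oliveira, R. I. (2023). On the quality of randomized approximations of Tukey's depth. arXiv:2309.05657.

Diakonikolas, I., Kamath, G., Kane, D. M., Li, J., Moitra, A., and Stewart, A. (2016). Robust estimators in high dimensions without the computational intractability. *Proceedings of FOCS*.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proceedings of FOCS*.

Dong, Y., Hopkins, S. B., and Li, J. (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *Advances in Neural Information Processing Systems* **32**.

Donoho, D. L. (1982). *Breakdown Properties of Multivariate Location Estimators*. Qualifying paper, Harvard University.

Dyckerhoff, R., Mozharovskyi, P., and Nagy, S. (2021). Approximate computation of projection depths. *Computational Statistics & Data Analysis* **157** 107166.

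Fraiman, R., Moreno, L., and Ransford, T. (2023). A Cramér–Wold theorem for elliptical distributions. *Journal of Multivariate Analysis* **196**. arXiv:2206.13612.

Kamath, G., Li, J., Singhal, V., and Ullman, J. (2019). Privately learning high-dimensional distributions. *Proceedings of COLT*.

Kiefer, J. (1974). General equivalence theory for optimum designs (approximate theory). *Annals of Statistics* **2** 849–879.

Kothari, P. K., Steinhardt, J., and Steurer, D. (2018). Robust moment estimation and improved clustering via sum of squares. *Proceedings of STOC*.

Lai, K. A., Rao, A. B., and Vempala, S. (2016). Agnostic estimation of mean and covariance. *Proceedings of FOCS*.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* **30** 307–358.

Mazumder, S. and Serfling, R. (2011). Computationally easy outlier detection via projection pursuit with finitely many directions. Manuscript.

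Nagy, S., Dyckerhoff, R., and Mozharovskyi, P. (2020). Uniform convergence rates for the approximated halfspace and projection depth. *Electronic Journal of Statistics* **14** 3939–3975.

Pan, J.-X., Fung, W.-K., and Fang, K.-T. (2000). Multiple outlier detection in multivariate data using projection pursuit techniques. *Journal of Statistical Planning and Inference* **83** 153–167.

Peña, D. and Prieto, F. J. (2001). Multivariate outlier detection and robust covariance matrix estimation. *Technometrics* **43** 286–310.

Serfling, R. (2010). Equivariance and invariance properties of multivariate quantile and related functions, and the role of standardization. *Journal of Nonparametric Statistics* **22** 915–936.

Stahel, W. A. (1981). *Robuste Schätzungen: Infinitesimale Optimalität und Schätzungen von Kovarianzmatrizen*. Ph.D. thesis, ETH Zürich.

Storozhenko, A. (2026). On the SoS certifiability of log-concave distributions. arXiv:2609.30105.

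van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

Zuo, Y. (2003). Projection-based depth functions and associated medians. *Annals of Statistics* **31** 1460–1490.
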